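# Nearly Exact Residuals for Analytic Regression Models with Discrete Outcomes and Many Estimated Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Residual plots are read as though the residuals were an independent sample from a known distribution. For discrete outcomes this property is lost when coefficients are estimated, and in logistic regression with a continuous covariate no informative residuals can have it exactly. We show that it can be recovered up to an error smaller than every power of the sample size $n$. We consider identifiable analytic models with nonsingular information and linear predictors in a compact set, with a mild tail condition for counts. Examples include logistic, probit, proportional odds, Poisson, negative binomial and zero-inflated Poisson regression. For i.i.d. sub-Gaussian covariates and $d$ coefficients with $d\log^5 n=o(n)$, we construct randomized residuals that are, to this accuracy in total variation, independent uniform variables unrelated to the covariates and to a pilot fit. Their average distance from the quantile residuals based on the true coefficients tends to zero. Under bounded local departures orthogonal to the model, every test based on them has the same asymptotic power as when the coefficients are known. For finitely many categories, we also give finite sample bounds for fixed designs, given a sufficiently accurate pilot estimate.

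## 1 Introduction

Binary, ordinal and count outcomes are usually analyzed with parametric regression models, and the fitted models are usually checked with residuals. Following Cox and Snell (1968), one looks for transforms $R_1,\ldots,R_n$ of the data that behave like i.i.d. errors. On the uniform scale, the ideal is that under a correct model,
$$
(R_1,\ldots,R_n)\mid \mathbf X_1,\ldots,\mathbf X_n\ \sim\ \mathrm{Unif}[0,1]^n\quad\text{whatever the coefficients}. \tag{1}
$$
Property (1) gives a reference distribution to every quantile-quantile (QQ) plot, every residual versus predictor plot and every test statistic at once. In normal linear models, the recursive residuals of Brown et al. (1975) lead to (1) at the cost of a few observations. The conditional transform of O'Reilly and Quesenberry (1973) does the same in other continuous models with a suitable sufficient statistic.

For discrete outcomes, the randomized quantile residuals of Dunn and Smyth (1996) satisfy (1) when the coefficients are known. Yang (2024) replaced the randomization by a second probability integral transform. The resulting DPIT residuals are asymptotically uniform when a continuous covariate is present. However, their distribution depends on the covariates, which makes residual versus predictor plots hard to read, and estimation contributes a nonvanishing term to their empirical process. Conditioning cannot remove the effect of estimation. In logistic regression with a continuous covariate, the sufficient statistic determines all the outcomes (Fithian et al., 2014, Section 6.3). Probit, proportional odds and zero-inflated models have no useful sufficient statistic in general.

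Several approaches account for estimation. Martingale transforms (Khmaladze, 1981) and the bootstrap (Kheifets and Velasco, 2017; Yang et al., 2026) calibrate particular empirical processes asymptotically. Closest to our aim is approximate co-sufficient sampling (Barber and Janson, 2022; Bhaduri et al., 2025), which produces nearly exchangeable copies of the data and so calibrates any statistic. It comes with total variation bounds, but it yields copies rather than residuals, generally relies on Markov chain sampling, and its power is studied in those papers by simulation. We know of no earlier construction that attains (1) with superpolynomially small error for general link functions, even with a fixed number of coefficients.

In this paper we give such a construction. It applies to analytic models with nonsingular information and linear predictors in a compact set. Section 2 defines the residuals and states the results. For a fixed design and an accurate pilot estimate, Theorem 2.1 bounds the error in (1), and Theorem 2.2 bounds the loss of local power. Theorem 2.3 supplies the pilot for identifiable models with i.i.d. sub-Gaussian covariates when $d\log^5n=o(n)$. Section 3 applies the results to DPIT residuals and ordered curves. It also shows, for logistic regression, that neither zero error nor $d$ proportional to $n$ is attainable. Section 4 concludes, and the proofs are in the Appendix.

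Several ingredients are borrowed. We split a Gaussian vector into independent parts as in Rasines and Young (2023), and we estimate analytic functions by adding imaginary noise as in Stefanski (1989). Rejection sampling is used to pass between statistical models by Brennan et al. (2018) and Lou et al. (2024). Running estimates with a known distribution appear in rating systems (Bolsinova et al., 2022). Our contribution is an update that emits a uniform residual, keeps a running estimate Gaussian given that residual, and gains information on average, all without an exponential family.

## 2 Recursive Quantile Residuals

Let $Y_1,\ldots,Y_n$ be independent outcomes in $\{0,\ldots,m\}$ with
$$
\Pr(Y_i=y)=p_y(\mathbf X_i\beta),\qquad \beta\in\mathbb R^d .
$$
Unbounded counts are treated in Section 2.5. Each $\mathbf X_i$ is an $r\times d$ matrix with $r$ fixed, so an observation may have several linear predictors, such as a log mean and a log dispersion. The design is fixed until Section 2.4. We assume that $G=\sum_i\mathbf X_i'\mathbf X_i$ is nonsingular, and write $h=\max_i\|\mathbf X_iG^{-1}\mathbf X_i'\|$ for the largest leverage. Note that $h\ge1/n$ and $d\le rn$.

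**Assumption 2.1.** The functions $p_y$ are positive and real analytic on an open subset of $\mathbb R^r$. This set contains a compact set $\mathcal E$, which contains every $\mathbf X_i\beta$. The information $\mathcal I=\sum_y\nabla p_y\nabla p_y'/p_y$ is positive definite on $\mathcal E$.

Fix a compact neighborhood of $\mathcal E$ and $\lambda>0$ such that $\mathcal I\succeq\lambda I$ there. Unless stated otherwise, constants $c,C$ and implied constants depend only on the functions $p_y$ and these sets. Assumption 2.1 covers binary and cumulative link models with logit, probit or complementary log-log links, as well as multinomial logit models.

### 2.1 Quantile Residuals with Known Coefficients

With independent uniform variables $V_i$, define the *oracle residuals*
$$
U_i=\sum_{y<Y_i}p_y(\mathbf X_i\beta)+V_i\,p_{Y_i}(\mathbf X_i\beta).
$$
They satisfy (1) exactly but depend on $\beta$. Pure noise also satisfies (1), so useful residuals must in addition stay close to the $U_i$. Some randomization is unavoidable, since a function of the outcomes alone has a discrete distribution.

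We start from a rough estimate $\tilde\beta$. A parameter $L$ controls the accuracy in (1).

**Assumption 2.2.** The pilot $\tilde\beta$ is nonrandom, or is computed from independent data on which we condition. It satisfies $\max_i|\mathbf X_i(\beta-\tilde\beta)|\le\rho$. Moreover $n\ge2$, $L\ge3\log n$ and $1/n\le\rho\le c_0/L$.

Thus the pilot's linear predictors need only be accurate to order $1/L$. Put
$$
\tau=L/\rho^2,\qquad \kappa=KL,\qquad A_0=\min(1,C_1\tau Lh)\,G,\qquad N=\lceil2L\rceil .
$$
The constants are chosen in the proofs, first $K$ large, then $c_0$ small, then $C_1$ large.

### 2.2 Proposed Residuals

We first describe the update for one observation. Shift the origin so that $p_y(u)$ stands for $p_y(\mathbf X_i\tilde\beta+u)$. The true value $u=\mathbf X_i(\beta-\tilde\beta)$ satisfies $|u|\le\rho$. Let $s_y$ and $H_y$ be the gradient and Hessian of $\log p_y$ at $0$.

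By compactness, there is a constant $a>0$ such that each $p_y$ extends holomorphically to the complex ball $|\omega|\le4a$, with $|p_y(\omega)/p_y(0)-1|\le1/2$ there. For real $z$ with $|z|\le2a$, define
$$
k_y(z)=\mathrm E\big[p_y(z+\mathrm i\zeta_1)\,\big|\,|\zeta_1|\le a\big],\qquad
g_y(z)=\mathrm E\big[1/p_y(z+\mathrm i\zeta_2)\,\big|\,|\zeta_2|\le a\big],
$$
where $\zeta_1\sim N(0,I/(\tau-\kappa))$ and $\zeta_2\sim N(0,I/\kappa)$. These functions are real, lie between two positive constants, and satisfy $\sum_yk_y=1$. Evaluated at Gaussian observations of $u$ with precisions $\tau-\kappa$ and $\kappa$, they are nearly unbiased for $p_y(u)$ and $1/p_y(u)$.

Let $\phi$ be the density of $N(0,(\kappa^{-1}-\tau^{-1})I)$, and put
$$
\bar g_y(z)=\int_{|\xi|\le a}g_y(z+\xi)\phi(\xi)\,d\xi,\qquad
q_y(z)=e^{-s_y'z-z'H_yz/2},\qquad
\alpha_y(z)=c_y\frac{q_y(z)}{\bar g_y(z)} .
$$
Here $c_y$ is the largest number for which $\alpha_y\le1$ on $|z|\le4\rho$. Finally, let
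$$
J_y(z)=\Big(\sum_{j<y}k_j(z),\ \sum_{j\le y}k_j(z)\Big],\qquad S_y=\bigcap_{|z|\le5\rho}J_y(z).
$$

The update takes a vector $z\in\mathbb R^r$ and the outcome $Y_i=y$. It returns a residual $R$, a matrix $T$ and a vector $w$.

1. If $|z|>4\rho$, replace $z$ by a uniform draw from the ball of radius $\rho$ about $0$.
2. Draw $\xi$ from the density proportional to $\phi(\xi)k_y(z_1)g_y(z_2)1(|\xi|\le a)$, where $z_1=z-\kappa\xi/(\tau-\kappa)$ and $z_2=z+\xi$.
3. Set $R=\sum_{j<y}k_j(z_1)+V_ik_y(z_1)$.
4. If $R\notin S_y$, return $T=(\tau-\kappa)I$ and $w=(\tau-\kappa)z_1$. If $R\in S_y$, then with probability $\alpha_y(z)$ return
$$
T=\tau^2(\tau I+H_y)^{-1},\qquad w=\tau z+\tau(\tau I+H_y)^{-1}s_y,
$$
and otherwise return $T=0$ and $w=0$.

Suppose that $z\sim N(u,I/\tau)$. Then, up to a negligible error, $R$ is uniform and $w\sim N(Tu,T)$ given $(R,T)$. Step 2 makes $R$ uniform and independent of $z_1$, but it spends $\kappa$ units of information, far more than one outcome provides. Step 4 recovers them. A residual in $S_y$ reveals that the outcome was $y$, and given such a residual, $z$ is almost Gaussian. A rare rejection makes it Gaussian. On average, $T$ exceeds $\tau I$ by approximately the Fisher information.

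We now chain the updates. The state $(W,A)$ is intended to satisfy $W\sim N(A(\beta-\tilde\beta),A)$. Start with $A=A_0$ and $W\sim N(0,A_0)$, and visit the observations in uniformly random order. At observation $i$, do the following.

- If $A-\tau\mathbf X_i'\mathbf X_i$ is not positive definite, skip the observation.
- Otherwise draw $z\sim N(\mathbf X_iA^{-1}W,\ I/\tau-\mathbf X_iA^{-1}\mathbf X_i')$, apply the update, and set
$$
W\leftarrow W+\mathbf X_i'(w-\tau z),\qquad A\leftarrow A+\mathbf X_i'(T-\tau I)\mathbf X_i .
$$
- If now $A\succeq2A_0$ and the state has been thinned fewer than $N$ times, *thin* it. That is, replace $W$ by a draw from $N(A_0A^{-1}W,\ A_0-A_0A^{-1}A_0)$, and replace $A$ by $A_0$.

An observation is *retained* if it is visited after the $N$th thinning and is not skipped. Its *recursive quantile residual* $R_i$ is the output of step 3. Every other observation is *discarded*, and its $R_i$ is a fresh uniform variable.

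The initial state has the wrong mean. Updates essentially cannot increase the resulting divergence from the intended distribution, while each thinning halves it. The gain in information is what makes repeated thinning possible.

### 2.3 Finite Sample Properties

Write $D$ for Kullback–Leibler divergence and $d_{\rm TV}$ for the total variation distance between distributions. Let $\mathbf R=(R_i)$, $\mathbf U=(U_i)$ and
$$
f=hL^3/\rho^2 .
$$

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2:*

*(a) $D\big(\mathrm{law}(\mathbf R)\,\|\,\mathrm{Unif}[0,1]^n\big)\le Cne^{-L}$, and hence $d_{\rm TV}(\mathbf R,\mathbf U)\le C\sqrt n\,e^{-L/2}$. These bounds also hold given the order of the visits.*

*(b) Every retained observation satisfies $|R_i-U_i|\le C\rho$.*

*(c) With probability at least $1-Ce^{-L}$, at most $Cnf$ observations are discarded.*

Parts (a) and (b) place no condition on the dimension or the leverages. These affect only the number of discarded observations. When $\rho=c_0/L$, the discarded fraction is $O(hL^5)$.

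Part (b) alone does not protect local power, since changes of size $\rho$ could hide a departure of size $n^{-1/2}$. Consider therefore the alternatives
$$
\Pr(Y_i=y)=p_y(\mathbf X_i\beta)\{1+n^{-1/2}\psi_i(y)\},\qquad \sum_yp_y(\mathbf X_i\beta)\psi_i(y)=0,\qquad|\psi_i|\le M, \tag{2}
$$
with $n\ge4M^2$. Put
$$
\ell_i=\sum_y\psi_i(y)\nabla p_y(\mathbf X_i\beta),\qquad \chi=n^{-1/2}\Big|G^{-1/2}\sum_i\mathbf X_i'\ell_i\Big| .
$$
The number $\chi$ is the standardized length of the expected score at $\beta$. It vanishes when $\beta$ is the best fitting coefficient vector under (2).

**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.2 hold, but the outcomes follow (2). Then*
$$
d_{\rm TV}(\mathbf R,\mathbf U)\le C_*\chi^{1/2}+C_M(\rho+f)^{1/4},
$$
*where $C_*$ depends only on $M$ and $\lambda$, and $C_M$ depends only on $M$ and the model.*

When $\chi$ and $f$ tend to zero, every test applied to $\mathbf R$ therefore has the same limiting power as that test applied to the oracle residuals.

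### 2.4 Large Sample Properties

Now let $(\mathbf X_i,Y_i)$ be i.i.d., with a distribution that may depend on $n$.

**Assumption 2.3.** The map $\eta\mapsto p(\eta)=(p_y(\eta))_y$ is one-to-one on $\mathcal E$. The matrix $\Sigma=\mathrm E\,\mathbf X_1'\mathbf X_1$ is nonsingular. For a fixed $B$ and all $v\ne0$ and $t>0$,
$$
\Pr(|\mathbf X_1v|>t)\le2\exp\{-t^2/(B\,v'\Sigma v)\}.
$$

If $d\log^5n=o(n)$, we can choose $L$ with $L/\log n\to\infty$ and $(d+L)L^5=o(n)$. Take $\rho=c_0/L$ and $n_0=\lceil dL^5\rceil$. Let $\tilde\beta$ minimize
$$
\sum_{i\le n_0}\sum_y\{1(Y_i=y)-p_y(\mathbf X_ib)\}^2
$$
over $b$ with $\mathbf X_ib\in\mathcal E$ for all $i\le n_0$. Discard these $n_0$ observations and apply Section 2.2 to the rest. Write $\mathbf X=(\mathbf X_1,\ldots,\mathbf X_n)$.

**Theorem 2.3.** *Suppose Assumption 2.1 holds almost surely, Assumption 2.3 holds, and $d\log^5n=o(n)$. Then the following hold, uniformly over coefficients and covariate distributions satisfying these assumptions.*

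*(a) If $\mathbf U^\circ\sim\mathrm{Unif}[0,1]^n$ is independent of the data, then*
$$
d_{\rm TV}\big((\mathbf X,\tilde\beta,\mathbf R),(\mathbf X,\tilde\beta,\mathbf U^\circ)\big)=O(\sqrt n\,e^{-L/2}),
$$
*which is smaller than every power of $n$.*

*(b) $n^{-1}\sum_i\mathrm E|R_i-U_i|\to0$.*

*(c) Suppose instead that (2) holds given $\mathbf X$, with $\psi_i(y)=\psi(\mathbf X_i,y)$ and $\mathrm E\,\mathbf X_1'\ell_1=0$. Then $d_{\rm TV}\big((\mathbf X,\mathbf R),(\mathbf X,\mathbf U)\big)\to0$, uniformly over such $\psi$ for each fixed $M$.*

For fixed $d$, one may take $L=n^{1/7}$, and the error in (a) is then exponentially small in a power of $n$.

### 2.5 Handling Count Outcomes

For an unbounded count, we apply the method to $\min(Y_i,m)$. The truncated outcome follows a correctly specified model of its own, so truncation introduces no error in (1).

**Corollary 2.4.** *Let all $p_y$, $y\ge0$, be positive and analytic on a neighborhood of $\mathcal E$, on which $\sum_{y\ge m}(p_y+|\nabla p_y|)\le\delta_m\to0$. Suppose the conditions of Theorem 2.3 hold for $\min(Y_i,m_0)$, for some $m_0$. If $m=m_n\to\infty$ slowly enough, then the distance in Theorem 2.3(a) is smaller than every power of $n$. Parts (b) and (c) hold with the oracle residuals and alternatives of the untruncated model.*

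Poisson, negative binomial and zero-inflated Poisson regression meet the conditions on the $p_y$ with $m_0=3$. In each case the parameters are smooth functions of $(p_0,p_1,p_2)$, which gives both identifiability and nonsingular information.

## 3 Reference Distributions for Diagnostic Plots

### 3.1 DPIT Residuals and the Ordered Curve

By Theorem 2.3(a), the usual bands for a uniform sample apply to the QQ plot of $\mathbf R$, up to the stated error. Under a correct model, plots of $\mathbf R$ against covariates or pilot fitted values look like independent noise.

Other tools can be calibrated through $\mathbf R$. In the setting of Theorem 2.1, define
$$
Y_i^*=\min\Big\{y:\sum_{j\le y}p_j(\mathbf X_i\tilde\beta)\ge R_i\Big\}.
$$
Up to total variation $C\sqrt n e^{-L/2}$, the vector $\mathbf Y^*$ is a sample from the model with the *known* coefficients $\tilde\beta$. For a retained observation, $Y_i^*\ne Y_i$ requires $U_i$ to lie within $C\rho$ of one of $m$ fixed points. Hence the expected fraction of altered outcomes is at most $C(\rho+f)$.

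One may therefore compute the DPIT residuals or the ordered curve of Yang (2024) from $(\mathbf Y^*,\tilde\beta)$, and compare them with simulations from $\tilde\beta$, without refitting. Any resulting Monte Carlo test of nominal level $\alpha$ has size at most $\alpha+C\sqrt ne^{-L/2}$.

### 3.2 Limitation: Zero Error and Proportional Dimension

The first part of the next result is the known degeneracy mentioned in the Introduction.

**Proposition 3.1.** *Consider logistic regression with a fixed design of rank $d$. Let $\mathbf R$ be any function of the outcomes, the $V_i$ and further independent noise.*

*(a) Suppose $(y_i)\mapsto\sum_i\mathbf X_i'y_i$ is one-to-one on $\{0,1\}^n$. If the distribution of $\mathbf R$ is the same for all $\beta$ in a nonempty open set, then $\mathbf R$ is independent of the outcomes.*

*(b) The supremum of $n^{-1}\sum_i\mathrm E(R_i-U_i)^2$ over $\{\beta:\max_i|\mathbf X_i\beta|\le1\}$ is at least $c(d/n)4^{-n/d}$.*

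The condition in (a) holds almost surely when one covariate is sampled from a continuous distribution. By (b), approximating the oracle residuals uniformly over this parameter set requires $d=o(n)$.

## 4 Conclusion

Under the conditions of Theorem 2.3 or Corollary 2.4, a regression model with discrete outcomes has residuals that satisfy the Cox–Snell ideal jointly, up to a superpolynomially small error. They retain the local power of the oracle residuals against bounded departures orthogonal to the model. Neither a canonical link nor a sufficient statistic is needed.

Our results are theoretical. The constants have not been optimized, and we report no numerical study, so performance at moderate sample sizes is unknown. It also remains open whether the factor $\log^5n$ can be removed, and whether unbounded linear predictors can be allowed.

## A Proofs

We take $c_0$ small enough that $\kappa\le\tau/2$, $5\rho\le a$ and $\|H_y\|\le\tau/4$, and that the pilot predictors lie in the chosen neighborhood of $\mathcal E$. Since $\kappa/\tau=K\rho^2$, we may also assume that in step 2,
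$$
|z_1-z|\le2aK\rho^2\le\rho .
$$
Hence $|z_1|\le5\rho$ and $|z_2|\le2a$. Note also that $\tau^{-1}\le\rho^2$ and $e^{-L}\le\rho^3$. By the symmetry of $\zeta_1$, we have $k_y=p_y+O(\tau^{-1})$.

### A.1 Gaussian Integrals

**Lemma A.1.** *Let $F$ be holomorphic and bounded by $C$ on the ball $|\omega|\le2a$ in $\mathbb C^q$, $q\le2r$. Let $\Xi$ and $\tilde\Xi$ be centered vectors in $\mathbb C^q$, each with jointly Gaussian real and imaginary parts and with mean squared length at most $4r/\kappa$. Suppose $\mathrm E\,\Xi\Xi'=\mathrm E\,\tilde\Xi\tilde\Xi'$, where the transpose involves no conjugation. Then*
$$
\mathrm E[F(\Xi);|\Xi|\le a]=\mathrm E[F(\tilde\Xi);|\tilde\Xi|\le a]+O(e^{-c\kappa}).
$$

*Proof.* By Cauchy's estimate on complex lines, the homogeneous Taylor term of degree $j$ is bounded by $C(|\omega|/2a)^j$. Let $P$ be the Taylor polynomial of degree $J=\lfloor c_1\kappa\rfloor$. Then $|F-P|\le C2^{-J}$ for $|\omega|\le a$. For $|\omega|>a$,
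$$
|P(\omega)|\le2C(|\omega|/a)^J\le2Ce^{J|\omega|^2/a^2}.
$$
For small $c_1$, Gaussian tails give $\mathrm E[|P(\Xi)|;|\Xi|>a]=O(e^{-c\kappa})$, and likewise for $\tilde\Xi$. Finally, $\mathrm EP(\Xi)=\mathrm EP(\tilde\Xi)$, because Isserlis' formula expresses the mean of each monomial through $\mathrm E\,\Xi\Xi'$. ∎

Changing the truncation on an event of probability $O(e^{-c\kappa})$, on which the integrand stays bounded, has an effect of the same order. Choose $K$ so that these errors are $O(e^{-L})$. For $|u|\le\rho$ and $|z|\le4\rho$, we obtain
$$
\mathrm E[g_y(Z);|Z|\le2a]=1/p_y(u)+O(e^{-L}),\qquad Z\sim N(u,I/\kappa), \tag{3}
$$
$$
\int_{|\xi|\le a}\phi(\xi)k_y(z_1)g_y(z_2)\,d\xi=1+O(e^{-L}), \tag{4}
$$
$$
\alpha_y(z)\ge1-C\rho^3 . \tag{5}
$$

For (3), take $\Xi=Z-u+\mathrm i\zeta_2$ and $\tilde\Xi=0$.

For (4), let $\xi\sim\phi$, $\zeta_1$ and $\zeta_2$ be independent, and take
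$$
\Xi=\big(-\kappa\xi/(\tau-\kappa)+\mathrm i\zeta_1,\ \xi+\mathrm i\zeta_2\big).
$$
All four blocks of $\mathrm E\,\Xi\Xi'$ equal $-I/\tau$. The same holds for $\tilde\Xi=(\mathrm i\zeta,\mathrm i\zeta)$ with $\zeta\sim N(0,I/\tau)$. The function $F(\omega_1,\omega_2)=p_y(z+\omega_1)/p_y(z+\omega_2)$ equals $1$ at $\tilde\Xi$.

For (5), use only the second components of these vectors. This gives
$$
\bar g_y(z)=\mathrm E[1/p_y(z+\mathrm i\zeta);|\zeta|\le a]+O(e^{-L})
=\frac1{p_y(z)}\Big\{1-\frac{b_y(z)}{2\tau}+O(\rho^3)\Big\},
$$
where $b_y=p_y\operatorname{tr}\nabla^2(1/p_y)$ is bounded and Lipschitz. Also $1/p_y(z)=q_y(z)\{1+O(\rho^3)\}/p_y(0)$. Hence $\log(\bar g_y/q_y)$ varies by $O(\rho^3+\rho/\tau)=O(\rho^3)$ on $|z|\le4\rho$.

### A.2 One Update

**Lemma A.2.** *Let $|u|\le\rho$, and let $Y\sim p(u)$ be independent of the input $z$.*

*(i) If $z\sim N(u,I/\tau)$, the distribution of $(R,T,w)$ is at most $(1+Ce^{-L})Q$ as a measure. Here $Q$ is a probability distribution under which $R$ is uniform and $w\mid(R,T)\sim N(Tu,T)$.*

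*(ii) For every fixed $z$,*
$$
\|T-\tau I\|\le\tau,\qquad \mathrm E\|T-\tau I\|^2\le C\tau,\qquad \mathrm ET\succeq(\tau+\lambda/2)I .
$$

*(iii) Let $|\psi|\le M$ and $\sum_yp_y(u)\psi(y)=0$. Let $\varphi=\psi(y)$ on the interval $(\sum_{j<y}p_j(u),\sum_{j\le y}p_j(u)]$, and let $\ell=\sum_y\psi(y)\nabla p_y(u)$. Then*
$$
\mathrm E[\varphi(R)\mid z]=-\ell'(z-u)+e(z),
$$
*where $\mathrm Ee(z)^2\le CM^2\rho^4$ and $|\mathrm Ee(z)|\le CMe^{-L}$ for $z\sim N(u,I/\tau)$.*

*Proof.* (i) Write $\gamma_t$ for the density of $N(u,I/t)$. In this part, $\lesssim$ means an inequality up to a factor $1+Ce^{-L}$.

Step 1 changes $z$ with probability at most $\Pr(\sqrt\tau|z-u|>3\sqrt L)\le Ce^{-4L}$. The uniform density on the ball of radius $\rho$ is at most $Ce^{2L}\gamma_\tau$. After step 1, the density of $z$ is therefore $\lesssim\gamma_\tau(z)1(|z|\le4\rho)$.

Given $(y,z,\xi)$, the residual has density $1/k_y(z_1)$ on $J_y(z_1)$. By (4), the joint density of $(Y,z,\xi,R)$ at $(y,z,\xi,v)$ is thus
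$$
\lesssim p_y(u)\,\gamma_\tau(z)\phi(\xi)\,g_y(z_2)\,1\{v\in J_y(z_1),\ |z|\le4\rho,\ |\xi|\le a\}. \tag{6}
$$

Suppose first that $v\notin\bigcup_yS_y$. Under $\gamma_\tau(z)\phi(\xi)$, the vectors $z_1$ and $z_2$ are independent with densities $\gamma_{\tau-\kappa}$ and $\gamma_\kappa$. For each $z_1$, exactly one $y$ has $v\in J_y(z_1)$. Enlarge the region in (6) to $|z_1|\le5\rho$, $|z_2|\le2a$, and integrate over $z_2$ using (3). The density of $(R,z_1)$ is then $\lesssim\gamma_{\tau-\kappa}(z_1)$. This is the required form, with $T=(\tau-\kappa)I$.

Suppose next that $v\in S_y$. Only this $y$ contributes to (6), and $v\in J_y(z_1)$ holds automatically. The density of $(R,z)$ is therefore
$$
\lesssim p_y(u)\gamma_\tau(z)\bar g_y(z)1(|z|\le4\rho).
$$
Its accepted part is $\lesssim p_y(u)c_yq_y(z)\gamma_\tau(z)$. This equals a number $m_1>0$ times the density of
$$
N\big((\tau I+H_y)^{-1}(\tau u-s_y),\ (\tau I+H_y)^{-1}\big). \tag{7}
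$$
Under (7), the output of step 4 satisfies $w\sim N(Tu,T)$. The rejected part has mass
$$
\lesssim m_0:=p_y(u)\int_{|z|\le4\rho}(\bar g_y-c_yq_y)\gamma_\tau .
$$
We have $m_1\le C$, and (7) gives mass $O(e^{-L})$ to $|z|>4\rho$. Hence, by (3),
$$
m_0+m_1\le p_y(u)\int_{|z|\le4\rho}\bar g_y\gamma_\tau+Ce^{-L}\lesssim1 .
$$
Given $R=v$, let $Q$ use (7) with probability $m_1/(m_0+m_1)$, and set $(T,w)=(0,0)$ otherwise. This proves (i).

(ii) The intervals $J_y(z_1)$ have lengths bounded below, and their endpoints vary by $O(\rho)$. Hence $\Pr(R\notin S_Y\mid Y)\le C\rho$. By (5), rejection has conditional probability at most $C\rho^3$. On acceptance, $T-\tau I=-H_Y+O(\tau^{-1})$. Since $-\sum_yp_y(0)H_y=\mathcal I(0)$,
$$
\mathrm ET-\tau I=\mathcal I(0)+O(\rho+\rho\kappa+\rho^3\tau)=\mathcal I(0)+O(\rho L).
$$
This is at least $(\lambda/2)I$ for small $c_0$. Similarly,
$$
\mathrm E\|T-\tau I\|^2\le C(1+\rho\kappa^2+\rho^3\tau^2)\le C\tau .
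$$
The bound $\|T-\tau I\|\le\tau$ holds in each of the three cases.

(iii) Let $\bar\varphi_y(z)$ be the average of $\varphi$ over $(\sum_{j<y}p_j(z),\sum_{j\le y}p_j(z)]$. For $|z|\le4\rho$, the endpoints of this interval are within $C\rho^2$ of those of $J_y(z_1)$. Moreover, $\sum_yp_y(z)\bar\varphi_y(z)=\int_0^1\varphi=0$ and $\bar\varphi_y(z)=\psi(y)+O(M\rho)$. Therefore
$$
\mathrm E[\varphi(R)\mid z]=\sum_y\{p_y(u)-p_y(z)\}\bar\varphi_y(z)+O(M\rho^2)=-\ell'(z-u)+O(M\rho^2).
$$
For $|z|>4\rho$, we have $|e(z)|\le CM(1+|z-u|)$. This region contributes at most $CM^2e^{-2L}\le CM^2\rho^4$ to $\mathrm Ee^2$. Finally, $\mathrm Ee=\mathrm E\varphi(R)=O(Me^{-L})$ by (i). ∎

### A.3 Proof of Theorem 2.1

*Part (a).* Condition on the order, and index the observations by their time of visit. Put $b=\beta-\tilde\beta$. Let $\mathcal G_t$ be generated by the outputs $(R,T)$ of all updates up to time $t$, including updates of discarded observations. It determines $A_t$, the number $N_t$ of thinnings so far, and whether observation $t+1$ is retained. Define
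$$
D_t=D\big(\mathrm{law}(W_t\mid\mathcal G_t)\,\|\,N(A_tb,A_t)\big).
$$
Initially, $D_0=b'A_0b/2\le n\rho^2/2\le n$.

Consider an update at time $t$, and condition on $\mathcal G_{t-1}$. Put
$$
A^\circ=A_{t-1}-\tau\mathbf X_t'\mathbf X_t,\qquad W^\circ=W_{t-1}-\tau\mathbf X_t'z .
$$
If $W_{t-1}$ had its intended distribution, then $W^\circ$ and $z$ would be uncorrelated, hence independent. Their distributions would be $\nu=N(A^\circ b,A^\circ)$ and $N(\mathbf X_tb,I/\tau)$.

The outcome $Y_t$ is independent of the past, so the update acts on $z$ as a Markov kernel. Let $Q_0$ be the output distribution of this kernel for the Gaussian input, and let $\mu$ be the actual distribution of $(W^\circ,R,T,w)$. Data processing gives $D(\mu\|\nu\otimes Q_0)\le D_{t-1}$. By Lemma A.2(i), $dQ_0/dQ\le1+Ce^{-L}$, and so
$$
D(\mu\|\nu\otimes Q)\le D_{t-1}+Ce^{-L}.
$$

Under $\nu\otimes Q$, the residual is uniform. Given $(R,T)$, the new state $W^\circ+\mathbf X_t'w$ has its intended distribution. By data processing and the chain rule, before any thinning,
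$$
D\big(\mathrm{law}(R\mid\mathcal G_{t-1})\,\|\,\mathrm{Unif}\big)+\mathrm E[D_t\mid\mathcal G_{t-1}]\le D_{t-1}+Ce^{-L}. \tag{8}
$$

In standardized coordinates, thinning is the channel $x\mapsto Px+(I-PP')^{1/2}Z$. Here $Z$ is standard normal and $P=A_0^{1/2}A^{-1/2}$ satisfies $\|P\|^2\le1/2$. This channel is $x\mapsto(x+Z)/\sqrt2$ followed by the channel of the same form with matrix $\sqrt2P$. The first halves the divergence from $N(0,I)$, by the entropy decay of the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5). The second preserves $N(0,I)$. Hence thinning at least halves $D_t$.

Let $\Phi_t=2^{N_t-N}D_t$, which does not increase under thinning or skipping. Let $r_t$ be the first term of (8) if observation $t$ is retained, and $0$ otherwise. Then
$$
\mathrm Er_t+\mathrm E\Phi_t\le\mathrm E\Phi_{t-1}+Ce^{-L}.
$$
Summing gives, for every $t$,
$$
\sum_{s\le t}\mathrm Er_s+\mathrm E[D_t;N_t=N]\le2^{-N}n+Cne^{-L}\le Cne^{-L}. \tag{9}
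$$
Discarded observations receive fresh uniform variables. By the chain rule and convexity, the divergence in (a) is at most $\sum_s\mathrm Er_s$. Pinsker's inequality gives the total variation bound, and convexity removes the conditioning on the order.

*Part (b).* We always have $|z_1-u|\le6\rho$, so $k_y(z_1)=p_y(u)+O(\rho)$. The residuals $R_i$ and $U_i$ use the same $V_i$.

*Part (c).* Put $\varepsilon=C_1\tau Lh=C_1f/L$ and $n_1=\lceil12\varepsilon n/\lambda\rceil$. We may assume $\varepsilon\le1$ and $n_1\le n$, since otherwise the claim is trivial. Thus $A_0=\varepsilon G$.

Given the order, let $B_t=\mathbf X_tA_0^{-1/2}$ and $\Psi_t=-B_t'(T_t-\tau I)B_t$. Set both to zero for a skipped observation. Then $\|B_t\|^2\le h/\varepsilon$. Take $\theta=c\varepsilon/(\tau h)$ with $c$ small, so that $\|\theta\Psi_t\|\le1$. Lemma A.2(ii) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give, conditionally on the entire past,
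$$
\log\mathrm Ee^{\theta\Psi_t}\preceq\Big(-\frac{\theta\lambda}2+\frac{C\theta^2\tau h}\varepsilon\Big)B_t'B_t\preceq-\frac{\theta\lambda}4B_t'B_t .
$$

We use the inequality $\mathrm E\operatorname{tr}e^{H+\Psi}\le\operatorname{tr}\exp(H+\log\mathrm Ee^\Psi)$, valid for fixed symmetric $H$ and random symmetric $\Psi$ (Tropp, 2012, Corollary 3.3). It shows that, for each $s$,
$$
\operatorname{tr}\exp\Big\{\theta\sum_{s<j\le t}\big(\Psi_j+\tfrac\lambda4B_j'B_j\big)\Big\},\qquad t\ge s,
$$
is a nonnegative supermartingale starting at $d$. Choose $C_1$ so that $\theta\ge6L$. The maximal inequality and a union bound show that, outside an event of probability $nde^{-3L}$,
$$
\sum_{s<j\le t}\mathbf X_j'(T_j-\tau I)\mathbf X_j\succeq\frac\lambda4\sum_{s<j\le t}\mathbf X_j'\mathbf X_j-\frac{A_0}2\quad\text{for all }s<t. \tag{10}
$$
The sums run over observations that are not skipped. Taking $s$ to be the time of the latest thinning, or $0$ if there has been none, gives $A_t\succeq A_0/2$. Since $\tau\mathbf X_i'\mathbf X_i\preceq\tau hG\prec A_0/2$, no observation is skipped.

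We next use the matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2). A sum of sampled positive semidefinite matrices of norm at most $h$, with mean $\mu I_d$, has least eigenvalue below $\mu/2$ with probability at most $de^{-\mu/(8h)}$. Apply this to the matrices $G^{-1/2}\mathbf X_i'\mathbf X_iG^{-1/2}$. For large $C_1$, outside a further event of probability $nde^{-3L}$, every run of $n_1$ consecutive visits satisfies
$$
\sum\mathbf X_j'\mathbf X_j\succeq\frac{n_1}{2n}G\succeq\frac6\lambda A_0 .
$$

By (10), successive thinnings are then at most $n_1$ visits apart. Hence at most $Nn_1\le Cnf$ observations are discarded. The exceptional events have total probability at most $Ce^{-L}$. ∎

Outside the same events, splitting the visits after the last thinning into runs of length $n_1$ also gives
$$
N_{t-1}=N,\qquad A_{t-1}\succeq\frac{A_0}2,\qquad A_{t-1}\succeq\frac{\lambda t}{64n}G\qquad\text{for all }t>t_0:=2Nn_1 . \tag{11}
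$$

### A.4 Proof of Theorem 2.2

We may assume that $f$ is smaller than a constant. Constants may now depend on $M$, and expectations are taken under the correctly specified model. Define $\varphi_i$ from $\psi_i$ as in Lemma A.2(iii), so that $\varphi_i(U_i)=\psi_i(Y_i)$. Put
$$
\Lambda(\mathbf v)=\prod_i\{1+n^{-1/2}\varphi_i(v_i)\},\qquad\Delta_i=\varphi_i(R_i)-\varphi_i(U_i).
$$
The likelihood ratio of (2) is $\Lambda(\mathbf U)$. We first prove that
$$
\mathrm E\min\{1,|\log\Lambda(\mathbf R)-\log\Lambda(\mathbf U)|\}\le16\lambda^{-1/2}\chi+C\sqrt{\rho+f}. \tag{12}
$$

*Reduction to a drift.* By Theorem 2.1(b), the probability that $i$ is retained and $\Delta_i\ne0$ is at most $C\rho$. With part (c), the expected number of nonzero $\Delta_i$ is at most $Cn(\rho+f)$. Hence the difference of logarithms equals $n^{-1/2}\sum_i\Delta_i$, up to a remainder with mean absolute value at most $C(\rho+f)$.

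Let $\pi(t)$ be the observation visited at time $t$. Given the order, $\mathbf U$ is uniform and $\mathbf R$ is within total variation $C/n$ of uniform. The visits $t\le t_0$ therefore contribute at most $C\sqrt f$ to (12).

For $t>t_0$, let $E_t$ be the event that (11) holds at time $t$. We may multiply the remaining terms by $1_{E_t}$, at a cost of $Ce^{-L}$. Let $m_t$ be the conditional mean of $\Delta_{\pi(t)}$ given everything that happened before time $t$, with the future order unrevealed. The martingale $\sum_t1_{E_t}(\Delta_{\pi(t)}-m_t)$ has variance at most $Cn\rho$. It remains to bound $n^{-1/2}\sum_t\mathrm E[|m_t|;E_t]$.

*The drift.* Let $\mathcal S_t$ be the set of the $n_t=n-t+1$ unvisited observations. Let $z_j$ be the input that would be drawn if $j$ were visited next. Write $(W,A)$ for the current state. On $E_t$, Lemma A.2(iii) gives
$$
m_t=-\frac1{n_t}\Big(\sum_{j\in\mathcal S_t}\mathbf X_j'\ell_j\Big)'(A^{-1}W-b)+\frac1{n_t}\sum_{j\in\mathcal S_t}\mathrm E[e_j(z_j)\mid W]. \tag{13}
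$$
Given $\mathcal G_{t-1}$ and the order, this is a function of $W$ bounded by $M$. By (9) and Pinsker's inequality, treating $W$ as exactly $N(Ab,A)$ changes $\mathrm E[|m_t|;E_t]$ by at most $C/n$. We do so below.

By (11), the first term in (13) has conditional root mean square at most
$$
\Big(\frac{64n}{\lambda t}\Big)^{1/2}\Big|\frac1{n_t}\sum_{j\in\mathcal S_t}G^{-1/2}\mathbf X_j'\ell_j\Big| .
$$
The set $\mathcal S_t$ is a uniform random subset, and each summand has squared length at most $Ch$. The last factor therefore has mean at most $\chi/\sqrt n+C\sqrt{h/n_t}$.

For the second term, put $x=A^{-1/2}(W-Ab)$ and $P_j=\sqrt\tau\,\mathbf X_jA^{-1/2}$. Then $\sqrt\tau(z_j-\mathbf X_jb)$ is standard normal and equals $P_jx$ plus independent noise. On Hermite polynomials of degree $k\ge1$, identified with symmetric tensors, the quadratic form $F\mapsto\mathrm{Var}\,\mathrm E[F(x)\mid z_j]$ is
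$$
(P_j'P_j)^{\otimes k}\preceq P_j'P_j\otimes I^{\otimes(k-1)} .
$$
It follows that
$$
\sum_j\mathrm{Var}\,\mathrm E[F(x)\mid z_j]\le\Big\|\sum_jP_j'P_j\Big\|\,\mathrm{Var}F(x).
$$
By duality and (11),
$$
\mathrm{Var}\sum_{j\in\mathcal S_t}\mathrm E[e_j(z_j)\mid x]\le\Big\|\sum_jP_j'P_j\Big\|\sum_{j\in\mathcal S_t}\mathrm{Var}\,e_j(z_j)\le C\,\frac{\tau n}t\,n_t\rho^4 .
$$
Here $\tau\rho^4=L\rho^2\le c_0\rho$, and the $e_j$ have means $O(e^{-L})$. Altogether,
$$
\mathrm E[|m_t|;E_t]\le\frac{8\chi}{\sqrt{\lambda t}}+C\Big\{\frac{n(h+\rho)}{t\,n_t}\Big\}^{1/2}+\frac Cn .
$$
Since $\sum_tt^{-1/2}\le2\sqrt n$, $\sum_t(tn_t)^{-1/2}\le C$ and $1/n\le h\le f$, this proves (12).

*Change of measure.* For a Borel set $E$, the probabilities of $\mathbf U\in E$ and $\mathbf R\in E$ under (2) are $\int_E\Lambda$ and $\mathrm E[\Lambda(\mathbf U);\mathbf R\in E]$. We have $\int\Lambda^2\le e^{M^2}$. For $s>0$, Theorem 2.1(a) gives
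$$
\int_E\Lambda\le\frac{e^{M^2}}s+\frac{Cs}n+\mathrm E[\Lambda(\mathbf R)\wedge s;\mathbf R\in E].
$$
Also $|x\wedge s-y\wedge s|\le s\min\{1,|\log x-\log y|\}$ for positive $x,y$. By (12), the first probability exceeds the second by at most
$$
e^{M^2}/s+s\big(16\lambda^{-1/2}\chi+C\sqrt{\rho+f}\big).
$$
Optimize over $s$ and take the supremum over $E$. ∎

### A.5 Proofs of Theorem 2.3 and Corollary 2.4

Constants may now depend on $B$. Injectivity, nonsingular information and compactness imply that $p$ is bi-Lipschitz on $\mathcal E$.

Condition on the pilot covariates. Let $\mathbf p$ and $\tilde{\mathbf p}$ be the stacked true and fitted probabilities, and let $\mathbf e$ be the stacked centered indicators of the outcomes. By the definition of $\tilde\beta$,
$$
|\tilde{\mathbf p}-\mathbf p|^2\le2\,\mathbf e'(\tilde{\mathbf p}-\mathbf p).
$$
The feasible vectors $(\mathbf X_ib)_{i\le n_0}$ lie in a ball of radius $C\sqrt n$ in a space of dimension at most $d$. They therefore have a $1/n$-net with at most $(Cn^2)^d$ points. Apply Hoeffding's inequality at each net point. With probability at least $1-e^{-L}$, the right side above is at most $C|\tilde{\mathbf p}-\mathbf p|\sqrt{dL}+C$. Hence
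$$
\sum_{i\le n_0}|\mathbf X_i(\tilde\beta-\beta)|^2\le CdL .
$$

Next apply Assumption 2.3 and Bernstein's inequality on a $1/4$-net of the unit sphere, as in Vershynin (2018, Chapter 4). For large $n$, outside an event of probability $Cne^{-L}$, the Gram matrices of the pilot and main samples are at least $n_0\Sigma/2$ and $n\Sigma/4$, and $\max_i\|\mathbf X_i\Sigma^{-1/2}\|^2\le C(d+L)$. Thus
$$
h\le C(d+L)/n,\qquad(\tilde\beta-\beta)'\Sigma(\tilde\beta-\beta)\le CL^{-4}.
$$
The main covariates are independent of $\tilde\beta$. Outside a further event of probability $2ne^{-L}$,
$$
\max_{i>n_0}|\mathbf X_i(\tilde\beta-\beta)|\le CL^{-3/2}\le\rho .
$$
So Assumption 2.2 holds for the main sample, with $f\le C(d+L)L^5/n\to0$. Conditioning on $\mathbf X$ and the pilot outcomes, Theorem 2.1 gives (a) and (b).

For (c), giving the pilot outcomes their null distribution changes the distribution of the data by $O(\sqrt{n_0/n})=o(1)$ in total variation. The vectors $\Sigma^{-1/2}\mathbf X_i'\ell_i$ are i.i.d. and centered, with mean squared length at most $CM^2d$. Hence $\chi^2=O_p(d/n)$. Apply Theorem 2.2 conditionally. All bounds are uniform as claimed. ∎

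For the corollary, first fix $m\ge m_0$. Refining the categories preserves injectivity and cannot decrease the information. The assumptions therefore hold for $\min(Y_i,m)$ with the same $\lambda$.

The truncated and untruncated oracle residuals differ by at most $\delta_m$. Under (2), the truncated outcome follows (2) with $\psi_i$ replaced by its null conditional mean given $\min(Y_i,m)$. The two oracle residuals then have densities that differ by at most $2M/\sqrt n$, on an interval of length at most $\delta_m$. Comparing Hellinger distances, the two oracle vectors are within total variation $O(M\sqrt{\delta_m})$, with an absolute constant. Also, each $\ell_i$ changes by at most $2M\delta_m$, and hence so does $\chi$.

For fixed $m$, the preceding proof therefore gives (a), gives (b) with upper limit at most $\delta_m$, and gives (c) with upper limit at most $C(M,\lambda)\sqrt{\delta_m}$. Choose an increasing sequence of sample sizes such that, beyond the $m$th, the distance in (a) is at most $n^{-m}$ and the other two bounds hold to within $1/m$ for all $M\le m$. Using truncation level $m$ between the $m$th and the next of these sample sizes proves the corollary. ∎

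### A.6 Proof of Proposition 3.1

(a) Fix a Borel set $E$, and let $\alpha$ be the common value of $\Pr(\mathbf R\in E)$. On an open set of $\beta$,
$$
\sum_{\mathbf y}\{\Pr(\mathbf R\in E\mid\mathbf Y=\mathbf y)-\alpha\}\exp\Big(\beta'\sum_i\mathbf X_i'y_i\Big)=0 .
$$
Exponentials with distinct exponents are linearly independent, so every coefficient vanishes.

(b) Let $\eta=(\mathbf X_i\beta)_i$ be uniform on the intersection of $[-1,1]^n$ with the column space of the design. A central $d$-dimensional section of this cube has volume at least $2^d$ (Vaaler, 1979). The outcomes have entropy at most $n\log2$. Hence the conditional differential entropy of $\eta$ given $\mathbf Y$ is at least $(d-n)\log2$. The Gaussian maximum entropy bound then gives
$$
\sum_i\mathrm E\,\mathrm{Var}(\eta_i\mid\mathbf Y)\ge c\,d\,4^{-n/d}.
$$
Given $\mathbf Y$ and all the noise, $U_i$ is an affine function of $p_1(\eta_i)$ with slope $-V_i$ or $-(1-V_i)$. The noise is independent of $(\eta,\mathbf Y)$, and the logistic function has derivative bounded below on $[-1,1]$. Therefore $\mathrm E(R_i-U_i)^2\ge c\,\mathrm E\,\mathrm{Var}(\eta_i\mid\mathbf Y)$. Sum over $i$, and note that the supremum over $\beta$ is at least this average. ∎
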